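\documentclass[a4paper,10pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\textup{\textsc{Opt}}}
\newcommand{\alg}{\textup{\textsc{Alg}}}
\newcommand{\mF}{\mathsf{F}}
\newcommand{\mM}{\mathsf{M}}
\newcommand{\mA}{\mathsf{A}}
\newcommand{\mB}{\mathsf{B}}
\newcommand{\free}{\mathit{free}}
\newcommand{\test}{\mathit{test}}
\newcommand{\pick}{\mathit{choose}}

\title{No Competitive-Ratio Approximation Scheme over All Numbers of Related Machines for Periodic Sets of Job Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Megow and Wiese showed that the optimal competitive ratio for online makespan minimization can be approximated for each given number of identical or uniformly related machines. They asked for an approximation over all numbers of machines. We prove that this is impossible for deterministic algorithms on related machines when the job sizes come from a prescribed periodic set, that is, finitely many sizes multiplied by the powers of one base. For each given number of machines, an approximation scheme still exists in this setting. However, we construct one eventually periodic sequence of machines with five different speeds, and a constant $\eps_0>0$, such that no algorithm, given the set of sizes, can tell whether the optimal ratio on the first $m$ machines is at most $2.01-\eps_0$ for every $m$ or at least $2.01$ for infinitely many $m$. The question remains open for identical machines and for unrestricted sizes.
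\end{abstract}

\section{Introduction}

Makespan minimization is the standard test case for techniques in online scheduling. In the \emph{online-list} model, jobs are revealed one at a time, and each has to be placed on a machine for good before the next one is seen. On \emph{uniformly related} machines, machine $i$ has a speed $s_i$ and needs time $p/s_i$ for a job of size $p$. An online algorithm is \emph{$\rho$-competitive} if its makespan $\alg(I)$ is at most $\rho\cdot\opt(I)$ for every job sequence $I$, where $\opt(I)$ is the optimal offline makespan. All online algorithms in this paper are deterministic.

A \emph{competitive-ratio approximation scheme}~\cite{GMMW} finds the best achievable ratio up to a factor $1+\eps$, together with an online algorithm of that quality. Megow and Wiese~\cite{MW} gave such schemes for any given number $m$ of identical or related machines. Most competitive analysis, however, aims at guarantees that hold for every $m$. The first open problem in~\cite{MW} is therefore to approximate the worst ratio over all $m$. The natural plan is to compute from $\eps$ a number of machines beyond which the ratio grows by at most $\eps$, and to run the scheme up to that number.

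The schemes in~\cite{MW} round sizes to powers of $1+\eps$ and then use the fact that this set of sizes looks the same at every scale. We study all sets with this kind of symmetry.

\begin{defn}
A set of job sizes is \emph{periodic} if it has the form $S=\{p\lambda^j : p\in S_0,\ j=0,1,2,\dots\}$ for a finite nonempty set $S_0$ of positive rationals and a rational $\lambda>1$. It is given by $S_0$ and $\lambda$.
\end{defn}

Examples are the powers of $1+\eps$ and the series $1,2,5,10,20,50,\dots$ For a sequence of speeds $s_1,s_2,\dots$, let $\rho^*_S(m)$ be the infimum of the ratios that online algorithms achieve on the first $m$ machines when all sizes lie in $S$. The algorithms know $S$, $m$, and the speeds. Let $\rho^*_S:=\sup_m\rho^*_S(m)$. A scheme \emph{over all numbers of machines} would in particular compute, from $S$ and $\eps$, a value $\rho'$ with $\rho'\le\rho^*_S\le(1+\eps)\rho'$.

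\subsection{Related Work}

For unrestricted sizes, the optimal ratio over all numbers of identical machines lies between $1.8871$~\cite{XT} and $1.9201$~\cite{FW}. For related machines, the long-standing bounds $2.564$~\cite{ES} and $5.828$~\cite{BCK} were recently improved to $e\approx2.718$ and $4.858$~\cite{CX}. Je\.z et al.~\cite{JSSB} obtained lower bounds above $2$ on few machines from geometric speeds and geometric job sizes. One of our gadgets builds on that idea.

The first competitive-ratio approximation schemes, by G\"unther et al.~\cite{GMMW}, concern jobs that arrive over time. For the online-list model, schemes were found in~\cite{MW} and independently by Chen, Ye, and Zhang~\cite{CYZ}. The latter scheme runs in time polynomial in $m$ on identical machines, but it too treats one value of $m$ at a time. Chen et al.\ close by asking for hardness results on finding optimal online algorithms. We know of no published impossibility result for competitive-ratio approximation schemes in makespan scheduling.

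We reduce from the emptiness problem for probabilistic finite automata, which is undecidable even for a fixed number of states~\cite{BC,Rote}; see~\cite{Rote} for its history. Such automata were used before to show that the values of planning problems under partial observation cannot be approximated~\cite{MHC}.

\subsection{Our Results}

We construct a fixed, eventually periodic sequence of speeds with five distinct values, and an absolute constant $\eps_0>0$, for which the following problem is undecidable. Given a periodic set $S$, distinguish between the cases
\[
\rho^*_S(m)\le 2.01-\eps_0\ \text{ for all } m
\qquad\text{and}\qquad
\rho^*_S(m)\ge 2.01\ \text{ for infinitely many } m .
\]
So there is no scheme over all numbers of machines, whatever running time is allowed, and this holds already for one fixed accuracy. Moreover, the number of machines needed to come within $\eps_0/2$ of $\rho^*_S$ is not bounded by any computable function of $S$.

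For any given machines, the method of~\cite{MW,CYZ} extends to every periodic set, as we verify. Hence it is the step from each $m$ to all $m$ that destroys computability. A positive answer to the question of Megow and Wiese would have to use a special property of identical machines or of unrestricted sizes.

The reason behind the result is as follows. On a fixed set of machines, old jobs become negligible, and a nearly optimal algorithm is a finite automaton. But the \emph{fraction} of the machines that have recently received a job is a number whose precision grows with $m$. We force every good algorithm to pass such fractions on from one scale of job sizes to the next and to apply linear maps to them. If the algorithm is ever short of a single machine, its ratio rises by a constant.

\paragraph{Outline of the paper.}
Section~\ref{sec:fixed} gives the scheme for a fixed number of machines. Section~\ref{sec:all} contains the reduction and can be read independently. Section~\ref{sec:concl} lists open questions.

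\section{A Fixed Number of Machines}\label{sec:fixed}

This section adapts the container jobs and configurations of~\cite{MW} and the game view of~\cite{CYZ}. The only additional concern is that all jobs used in the argument have sizes in $S$. Fix rational speeds $s_1,\dots,s_m$, a periodic set $S$, and a small rational $\eta>0$. The $O$-notation hides computable constants that depend on the speeds and on $\lambda$. Note that $\opt(I)$ is within such a constant factor of the total size of $I$. Call a sequence \emph{coarse} if each job has size at least $\eta^2$ times the total size of its predecessors.

\begin{lemma}\label{lem:coarse}
An algorithm that is $\rho$-competitive on coarse sequences over $S$ yields one that is $(1+O(\eta))\rho$-competitive on all sequences over $S$.
\end{lemma}
\begin{proof}
We turn the input $I$ into a coarse sequence $I'$ online. Let $V$ be the current total size of $I'$. A job of size $p\ge\eta^2V$ is appended to $I'$. A smaller job is packed into the latest \emph{container} if it fits. Otherwise we append to $I'$ a new container, whose size $q$ is the least element of $S$ with $q\ge\eta V$, and pack the job there. Then $p<\eta q$, and $q\le\lambda\eta V$ because $p\lambda^j\in S$ for all $j\ge0$. Packed jobs go to the machine of their container.

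The unused space of any container but the last is less than $\eta$ times the size of the next container. So the total unused space is $O(\eta V)$. Take an optimal schedule of $I$ and remove the packed jobs. Refill each machine with containers until its old load is reached or none is left. The remaining containers have total size at most the unused space and can go anywhere. Thus $\opt(I')\le\opt(I)+O(\eta V)\le\opt(I)+O(\eta)\opt(I')$.
\end{proof}

\begin{theorem}\label{thm:fixed}
Given rational speeds $s_1,\dots,s_m$, a periodic set $S$, and $\eps>0$, one can compute a value $\rho'\le\rho^*_S(m)$ and a $(1+\eps)\rho'$-competitive online algorithm for sizes in $S$.
\end{theorem}
\begin{proof}
We define a game whose \emph{configurations} are schedules of jobs with sizes $p\lambda^j$, where $p\in S_0$ and $j\in\mathbb Z$. It starts with the empty schedule. If the current total size is $W$, the adversary adds a job of size $p\ge\eta^2W$, the algorithm assigns it, and all jobs smaller than $\eta^3(W+p)$ are deleted. Up to scaling by powers of $\lambda$ there are finitely many configurations. The transitions are computable, since a job of size $p>\eta^{-3}W$ deletes all others. So we can compute the least $v$ for which the algorithm can keep the makespan of every configuration within a factor $v$ of its optimum, and a strategy that does so.

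Let $V$ be the total size released in a play. We claim that the deleted jobs have total size at most $3\eta V\le V/2$. By induction, every job has size at least $\eta^2/2$ times the total size of its predecessors. The latest job among the deleted ones is smaller than $\eta^3V$, so its predecessors have total size at most $2\eta V$. The claim follows. Hence deletion changes the makespan and the optimum only by factors $1+O(\eta)$.

Every coarse sequence is a legal play, so Lemma~\ref{lem:coarse} gives a $(1+O(\eta))v$-competitive algorithm. Conversely, the adversary can force a configuration of ratio at least $v$. By scaling, it can start with a job so large that all sizes in the play lie in $S$. Hence $\rho^*_S(m)\ge(1-O(\eta))v$.
\end{proof}

\section{All Numbers of Machines}\label{sec:all}

An \emph{automaton} consists of two rational row-stochastic $18\times18$ matrices $G_0,G_1$ and a rational probability row vector $\pi$. It \emph{accepts} a possibly empty binary word $w_1\dots w_q$ if the first entry of $\pi G_{w_1}\cdots G_{w_q}$ exceeds $1/18$.

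\begin{theorem}[{Rote~\cite[Theorem 1(c)]{Rote}}]\label{thm:rote}
It is undecidable whether a given automaton accepts some word.
\end{theorem}

We translate the automaton first into a program of linear tests, then into a problem of reserving two resources for time intervals, and finally into a set of job sizes.

\subsection{Register Programs}

A \emph{program} is a finite list of instructions that is executed over and over. One execution of the list is a \emph{pass}. The program acts on registers with values in $[0,1]$, whose initial values are selected by a player. There are three kinds of instructions.
\begin{itemize}
\item $\free(z)$: the player gives register $z$ a new value.
\item $\test(L\le R)$: the inequality must hold. Each side is a possibly empty sum of distinct terms of the form $1$, $z$, or $1-z$, for registers $z$.
\item $\pick(z,z')$, for $z\ne z'$: an adversary announces a bit. The player gives $z$ and $z'$ new values, with $z=1$ if the bit is $0$, and $z'=1$ if the bit is $1$.
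\end{itemize}
A \emph{run} is a sequence of register values that obeys the instructions. A program is \emph{safe} if the player has a strategy that produces an infinite run against every adversary. It is \emph{refutable} if there is a sequence of bits for finitely many passes that admits no run, whatever the initial values are.

\begin{lemma}\label{lem:program}
There is a constant $\ell$ such that from any automaton one can compute a program with $\ell$ registers that is refutable if the automaton accepts some word, and safe otherwise.
\end{lemma}
\begin{proof}
We set aside two scratch registers. Let $\varphi\ge0$ be a nondecreasing function of registers other than these and $z$. An \emph{assignment} $z\leftarrow\varphi$ is a piece of code with three properties: it changes only $z$ and the scratch registers, every run ends with $z\ge\varphi$, and the player can end with $z=\varphi$ whenever $\varphi\le1$.

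For $\varphi\in\{0,1,x,x+x'\}$ we use $\free(z)$ and $\test(\varphi\le z)$. For $x\wedge x':=\max\{0,x+x'-1\}$ we use $\free(z)$ and $\test(x+x'\le z+1)$. For $x/q$ with a positive integer $q$ we use
\[
\free(z),\ \free(u_0),\ \test(u_0\le0),\quad
\bigl[\free(u_i),\ \test(u_i\le u_{i-1}+z)\bigr]_{i=1}^{q},\quad
\test(x\le u_q),
\]
where $u_0,u_1,\dots$ alternate between the two scratch registers. By division and repeated addition, a constant number of further registers suffices to evaluate any affine function with nonnegative rational coefficients. No partial sum exceeds the result.

The program keeps a row vector $x$ in $18$ registers. A pass starts with $\pick(b_0,b_1)$ and $\pick(f_0,f_1)$. It then uses assignments to evaluate
\[
x'_i\leftarrow(f_0\wedge\pi_i)+\Bigl(f_1\wedge\bigl[(b_0\wedge(xG_0)_i)+(b_1\wedge(xG_1)_i)\bigr]\Bigr),\qquad i=1,\dots,18,
\]
followed by $x_i\leftarrow x'_i$ for all $i$, and finally $z\leftarrow x_1+17/18$.

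In the \emph{exact evaluation}, all registers start at $0$, each choice is answered by $(1,0)$ or $(0,1)$, and all assignments hold with equality. A pass then resets $x$ to $\pi$ or multiplies it by $G_0$ or $G_1$, as the adversary wishes. So $x$ is always zero or of the form $\pi G_{w_1}\cdots G_{w_q}$. If no word is accepted, all values stay in $[0,1]$, and the program is safe.

If a word is accepted, let the adversary reset $x$ and then spell this word. By monotonicity, every assignment in any run yields at least the value of the exact evaluation. The last one yields $z>1$, so there is no run.
\end{proof}

\subsection{Reservations}

Let the registers be $z_1,\dots,z_\ell$, and put $k:=2\ell+1$ and $\gamma:=1/(\ell+1)$. We \emph{encode} register values by a probability vector $y$ on the \emph{slots} $1,\dots,k$:
\[
y(1)=\gamma,\qquad y(2h)=\gamma z_h,\qquad y(2h+1)=\gamma(1-z_h).
\]
Each side of a test thus corresponds to a set of slots. For a set $L$ we write $y(L):=\sum_{i\in L}y(i)$.

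\paragraph{Steps.}
We rewrite a pass as a list of \emph{steps} $(O,L,R)$, with $O\subseteq\{2,4,\dots,2\ell\}$ and $L,R\subseteq\{1,\dots,k\}$. The intended meaning is that only registers $z_h$ with $2h\in O$ may change, and that $y(L)\le y(R)$. The list begins with the \emph{calibration steps} $(\emptyset,\{1\},\{2h,2h+1\})$ and $(\emptyset,\{2h,2h+1\},\{1\})$ for all $h$. The instructions follow:
\begin{itemize}
\item $\free(z_h)$ becomes $(\{2h\},\emptyset,\emptyset)$;
\item $\test(L\le R)$ becomes $(\emptyset,L,R)$;
\item $\pick(z_h,z_{h'})$ becomes the \emph{first choice step} $(\{2h,2h'\},\{2h+1\},\{1\})$ and then the \emph{second choice step} $(\emptyset,\{2h'+1\},\emptyset)$.
\end{itemize}
Repeating the list forever gives steps $(O_j,L_j,R_j)$ for $j=0,1,2,\dots$

\paragraph{Requests.}
Step $j$ owns the three \emph{frames} $3j$, $3j+1$, and $3j+2$. Frame $g$ has one \emph{request} $(g,i)$ for each slot $i$. Let $D:=2k+2$. The \emph{position} of $(g,i)$ is $gD+2i$, increased by $1$ if $g=3j+1$ and $i\in O_j$. Requests are issued in order of position, each in a \emph{mode} $e\in\{0,1\}$. A request with position $t$ and mode $e$ has \emph{time} $t+e/2$ and two intervals:
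\[
\text{the $\mA$-interval }[\,t-2k,\ t+e/2\,]\qquad\text{and}\qquad\text{the $\mB$-interval }[\,\sigma,\ t+e/2\,].
\]
To define the \emph{start} $\sigma$, put $u_j:=(3j-2)D+2$, increased by $1/2$ if $j$ is a second choice step. Put $v_{j,i}:=(3j-1)D+2i+2$ for $i\in\{0,\dots,k\}\setminus O_j$.
\begin{itemize}
\item Request $(3j,i)$ has start $u_j$ if $i\notin R_j$, and $v_{j,0}$ otherwise.
\item Request $(3j+1,i)$ has start $u_j$ if $i\in L_j$, or if $j$ is a first choice step, $i=1$, and $e=0$. Otherwise it has start $v_{j,0}$.
\item Request $(3j+2,i)$ has start $v_{j,i}$ if $i\notin O_j$, and $v_{j,i+1}$ otherwise.
\end{itemize}
In all cases
\begin{equation}\label{eq:start}
t-4D\le\sigma\le t-D.
\end{equation}

A \emph{split} gives each issued request $(g,i)$ a number $y_g(i)\in[0,1]$. It puts weight $1-y_g(i)$ on the $\mA$-interval and weight $y_g(i)$ on the $\mB$-interval. It is \emph{feasible} if every point is covered by $\mA$-intervals of total weight at most $k-1$ and by $\mB$-intervals of total weight at most $3$.

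Write $Y_g(i):=y_g(\{1,\dots,i\})$ and $C_g:=Y_g(k)$, with $y_g=0$ for $g<0$. Let $\Delta_j:=y_{3j+1}(1)$ if $j$ is a first choice step and $(3j+1,1)$ has mode $0$. Let $\Delta_j:=-y_{3j-2}(1)$ if $j$ is a second choice step and $(3j-2,1)$ has mode $0$. Otherwise let $\Delta_j:=0$.

\begin{lemma}\label{lem:ineq}
A split of the requests of all steps, or of an initial segment of the steps, is feasible if and only if the following inequalities hold for the issued frames and $0\le i\le k$:
\begin{align}
C_g-Y_g(i)+Y_{g+1}(i)&\ge1 &&\text{unless $g=3j$ and $i\in O_j$,}\label{eq:A}\\
C_{3j-1}-Y_{3j-1}(i)+C_{3j}+C_{3j+1}+Y_{3j+2}(i)&\le3 &&\text{for $i\notin O_j$,}\label{eq:Bv}\\
C_{3j-2}+C_{3j-1}+C_{3j}-y_{3j}(R_j)+y_{3j+1}(L_j)+\Delta_j&\le3.\label{eq:Bu}
\end{align}
\end{lemma}
\begin{proof}
Two $\mA$-intervals meet if and only if the positions differ by at most $2k$. This always holds within a frame, and never for frames whose indices differ by two or more. For $(g,i')$ and $(g+1,i)$ it means $i'>i$, except that it means $i'>i+1$ when $g=3j$ and $i\in O_j$. Since $O_j$ contains only even numbers, the maximal sets of requests whose $\mA$-intervals share a point are the sets
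\[
\{(g,i'):i'>i\}\cup\{(g+1,i'):i'\le i\}
\]
for the pairs $g,i$ listed in~\eqref{eq:A}. Each has $k$ elements, so the bound $k-1$ is equivalent to~\eqref{eq:A}.

For the $\mB$-intervals it suffices to consider the possible left endpoints. The point $v_{j,i}$ is covered by the slots after $i$ in frame $3j-1$, by all of frames $3j$ and $3j+1$, and by the slots up to $i$ in frame $3j+2$. This gives~\eqref{eq:Bv}. The point $u_j$ is covered by frames $3j-2$ and $3j-1$, by the slots outside $R_j$ in frame $3j$, and by the slots of $L_j$ in frame $3j+1$, up to the two exceptions recorded in $\Delta_j$. This gives~\eqref{eq:Bu}.
\end{proof}

\begin{lemma}\label{lem:split}
\textup{(a)} If the program is safe, there is a rule that determines each $y_g(i)$ from the modes of $(g,i)$ and the earlier requests, and that yields a feasible split for every sequence of modes.

\textup{(b)} If the program is refutable, some finite initial segment of the requests can be issued in modes that admit no feasible split.
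\end{lemma}
\begin{proof}
We identify the adversary's bit in a first choice step $j$ with the mode of $(3j+1,1)$. Suppose that frames $3j-2,\dots,3j+1$ encode register values. Then~\eqref{eq:Bu} reads
\begin{equation}\label{eq:test}
y_{3j+1}(L_j)+\Delta_j\le y_{3j}(R_j).
\end{equation}
In a first choice step, this says that $z_h=1$ in frame $3j+1$ if the bit is $0$, and it is void otherwise. In a second choice step, it says that $z_{h'}=1$ in frame $3j+1$ if the bit is $1$, and it is void otherwise.

(a) Follow the player's strategy, setting both registers of a choice in its first step. Let frame $0$ encode the initial values, and let frames $3j+1,3j+2,3j+3$ encode the values after step $j$. Then $C_g=1$ for $g\ge0$, and $Y_{g+1}(i)=Y_g(i)$ unless $g=3j$ and $i\in O_j$. This gives~\eqref{eq:A} and~\eqref{eq:Bv}. The player obeys all instructions, so~\eqref{eq:test} holds, and hence~\eqref{eq:Bu}.

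(b) Issue one pass in arbitrary modes, followed by the passes with the refuting bits. Suppose that there is a feasible split. By~\eqref{eq:A} for $i\in\{0,k\}$ we have $C_g\ge1$ for all $g\ge0$. By~\eqref{eq:Bv} for the same $i$ we get $C_g=1$ for $g\ge2$. So~\eqref{eq:test} holds for $j\ge1$. For $j\ge1$ and $i\notin O_j$, inequalities \eqref{eq:A} and~\eqref{eq:Bv} now give
\[
Y_{3j-1}(i)\le Y_{3j}(i)\le Y_{3j+1}(i)\le Y_{3j+2}(i)\le Y_{3j-1}(i),
\]
and these four numbers are equal. In particular, $y_g(1)$ and the sums $y_g(2h)+y_g(2h+1)$ do not depend on $g\ge2$. By the calibration steps of the second pass, they all equal $\gamma$.

So every frame $g\ge2$ encodes register values, and $z_h$ is constant over frames $3j-1,\dots,3j+2$ unless $2h\in O_j$. From the second pass on, the values in the frames $3j+2$ form a run. Indeed, \eqref{eq:test} enforces the tests and the choices. Here we use that a value $z_h=1$ in frame $3j+1$ persists in frame $3j+2$, by~\eqref{eq:A} with $i=2h$. This contradicts the choice of the bits.
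\end{proof}

\subsection{Speeds and Job Sizes}

Fix the absolute constants
\[
c:=2.01,\qquad r:=5/8,\qquad\Lambda:=10^6,\qquad\delta:=\Lambda^{-2k}/4,\qquad\eps_0:=\Lambda^{-4D}/5 .
\]
There are five types of machines.
\[
\begin{array}{c|ccccc}
\text{type}&\mF&\mM&\mA&\mB&\text{slow}\\\hline
\text{speed}&1&r&(0.99+\delta)/c&0.99/c&0.4
\end{array}
\]
A \emph{block} consists of three $\mB$-machines, $k-1$ $\mA$-machines, one $\mM$-machine, and one $\mF$-machine, in this order. Our sequence lists $8k$ $\mB$-machines and then infinitely many blocks, with $10^5$ slow machines inserted in front of each of these machines. It does not depend on the automaton. By the \emph{load} of a machine we mean the total size of its jobs.

Each request contributes a \emph{group} of nine sizes to $S$. Let $t$ be its position and $\sigma_e$ its start in mode $e$. Put $T_0:=\Lambda^t$ and $T_1:=1.76\Lambda^t$. The sizes are
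\[
a_i:=r^{7-i}\Lambda^t\quad(1\le i\le6),\qquad a_7:=1.1\Lambda^t,\qquad d_e:=0.99\,T_e-\theta(\sigma_e)\quad(e=0,1),
\]
where $\theta(\sigma):=\frac12\Lambda^\sigma$ if $\sigma$ is an integer, and $\theta(\sigma):=\frac32\Lambda^{\lfloor\sigma\rfloor}$ otherwise. Note that $T_e=a_{6+e}/r$. By~\eqref{eq:start} we have $0.989\,T_e<d_e<0.99\,T_e$. Thus
\[
a_1<\dots<a_6<d_0<a_7<d_1 .
\]
Consecutive elements of $S$ differ by a factor above $1.5$, except for the pairs $d_0,a_7$, which satisfy $d_0>\frac56a_7$. The sizes of all earlier groups sum to less than $0.001a_1$. If a pass has $J$ steps, then $S$ is periodic with $\lambda=\Lambda^{3DJ}$, and $S_0$ consists of the groups of the first pass.

We call a job of size $d_e$ a \emph{$d$-job}. It inherits the time and the two intervals of its request in mode $e$. On an $\mA$-machine its \emph{interval} is the $\mA$-interval, and on a $\mB$-machine the $\mB$-interval.

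\begin{lemma}\label{lem:timer}
Let a job of size $d_e$ be added to an $\mA$- or $\mB$-machine.

\textup{(a)} If the machine holds a $d$-job whose time lies in the new job's interval, the new job finishes after $cT_e$.

\textup{(b)} If the machine holds only $d$-jobs, and their times are distinct and precede that interval, the new job finishes by $(c-\eps_0)T_e$.
\end{lemma}
\begin{proof}
The job finishes by $cT_e$ if and only if the old load is at most a threshold. On a $\mB$-machine the threshold is $\theta(\sigma_e)$. On an $\mA$-machine it is $\theta(\sigma_e)+\delta T_e$, which lies between $\frac14\Lambda^{t-2k}$ and $\frac12\Lambda^{t-2k}$ by~\eqref{eq:start}. For an integer $\tau$, a $d$-job of time $\tau$ has size in $[0.98\Lambda^\tau,\Lambda^\tau]$, and one of time $\tau+\frac12$ has size in $[1.7\Lambda^\tau,1.8\Lambda^\tau]$. This proves (a).

Jobs with distinct times before an integer $\tau$ have total size below $0.01\Lambda^\tau$. So in (b) the old load falls short of the threshold by at least $\frac15\Lambda^{\lfloor\sigma_e\rfloor}$ or $\frac15\Lambda^{t-2k}$, respectively. Both amounts are at least $\eps_0\Lambda^t$. The claim follows because the speed is below $1/2$ and $T_e<2\Lambda^t$.
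\end{proof}

\subsection{The Lower Bound}

In this subsection the machines end with the $n$-th block. There are then $n$ machines of each of the types $\mF$ and $\mM$, $(k-1)n$ of type $\mA$, and $3n+8k$ of type $\mB$. A \emph{batch} consists of $n$ jobs of the same size. We \emph{play} a request in mode $0$ by releasing batches of sizes $a_1,\dots,a_6,d_0$. We play it in mode $1$ by releasing batches of sizes $a_1,\dots,a_7,d_1$.

\begin{lemma}\label{lem:force}
If requests are played in order of position, a $c$-competitive algorithm puts all $d$-jobs on $\mA$- and $\mB$-machines, and each job of size $d_e$ finishes by $cT_e$.
\end{lemma}
\begin{proof}
Put $T:=a_i$ during a batch of size $a_i$, and $T:=T_e$ during a batch of size $d_e$. We claim that $\opt\le T$. The current batch fits on the $\mF$-machines and the previous batch on the $\mM$-machines. Take one job from each older batch. These jobs have size at most $0.4T$ and decrease by factors of at least $1.5$. The three largest get a slow machine each, and the others share a fourth. So $4n$ slow machines suffice, and the claim holds.

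Hence each job must finish by $cT$. This excludes the slow machines for all jobs, and the $\mA$- and $\mB$-machines for the sizes $a_i$.

Fix a group. For each $\mF$- and $\mM$-machine, write the indices of its jobs of sizes $a_1,\dots,a_6$ as a nondecreasing word. On an $\mM$-machine any two indices differ by at least $3$, since $1+r^2>cr$. On an $\mF$-machine only the first index can be repeated, since $2+r^5>c$. Furthermore, an $\mF$-word contains none of the following subsequences, nor any shift of them by a constant.
\[
\begin{array}{c|cccccc}
\text{subsequence}&111&112&123&1245&1134&11356\\\hline
\text{load/last size is at least}&3&2.25&2.015&2.02&2.11&2.05
\end{array}
\]
So an $\mF$-word has at most two letters from any three consecutive indices, unless these letters are exactly $i,i,i+2$ and begin the word. A word with five or more letters would therefore begin with $113$ and contain $1134$ or $11356$. Thus $\mF$-words have at most four letters, and $\mM$-words have at most two. There are $6n$ jobs, so equality holds on every machine.

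An $\mF$-word with four letters has at most two letters in $\{4,5,6\}$. It also has at most two in $\{3,4,5\}$, because $3356$ is a shift of $1134$. An $\mM$-word has at most one letter in each of these sets. By counting, every $\mF$-word has exactly two letters in each set, and so it contains $3$ and $6$ equally often. Since $1245$, $2245$, $2346$, and $2356$ are excluded, this leaves $1145$, $1346$, and $1356$.

All three words contain a $1$, and there are only $n$ jobs of size $a_1$. So $1145$ does not occur. No $\mF$-word contains a $2$, hence every $\mM$-word contains a $2$ and therefore no $4$. It follows that every $\mF$-word is $1346$ and every $\mM$-word is $25$.

In units of $\Lambda^t$, every $\mF$-machine now has load above $1.08$, and every $\mM$-machine has load above $0.48$. In mode $0$, a job of size $d_0>0.98$ fits on neither type, since $2.06>c$ and $1.46>cr$. In mode $1$, a job of size $a_7$ does not fit on an $\mM$-machine, since $1.58>1.1cr$, and two such jobs do not fit on an $\mF$-machine. So each $\mF$-machine gets one. Then a job of size $d_1>1.74$ fits on neither type, since $3.92>1.76c$ and $2.22>1.76cr=2.211$.
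\end{proof}

\begin{lemma}\label{lem:lower}
If the program is refutable, then $\rho^*_S(m)\ge c$ for every sufficiently large $m$ at which a block ends.
\end{lemma}
\begin{proof}
Play the requests and modes of Lemma~\ref{lem:split}(b) against a $c$-competitive algorithm on $n$ blocks. By Lemmas~\ref{lem:force} and~\ref{lem:timer}(a), all $d$-jobs are on $\mA$- and $\mB$-machines, and the intervals on any one machine are disjoint. Let $y_g(i)$ be the fraction of the $d$-jobs of request $(g,i)$ that are on $\mB$-machines. In this split every point has $\mA$-weight at most $k-1$ and $\mB$-weight at most $3+8k/n$. If such an algorithm existed for infinitely many $n$, a limit point of these splits would be feasible, a contradiction.
\end{proof}

\subsection{The Online Algorithm}

For a safe program we have to handle every number of machines and every sequence over $S$, with arbitrary order and multiplicities.

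\begin{lemma}\label{lem:upper}
If the program is safe, then $\rho^*_S(m)\le c-\eps_0$ for every $m$.
\end{lemma}
\begin{proof}
Among the first $m$ machines, let $n$ be of type $\mF$, and let $N$ be the number that are not slow. There are at least $\max\{1,10^5N\}$ slow machines. If $n\ge1$, there are at least $n$, $(k-1)n$, and $3n+8k$ machines of types $\mM$, $\mA$, and $\mB$, respectively.

When a job of size $p$ arrives, let $T$ be the optimal makespan of all jobs so far, including this one. The job is \emph{small} if $p\le0.4T$, \emph{medium} if $0.4T<p\le0.75T$, and \emph{large} otherwise. It keeps this label. We show how to finish it by $(c-\eps_0)T$.

\medskip\noindent\emph{Small and medium jobs.}
We reserve $120N$ slow machines for medium jobs and the other $K$ slow machines for small jobs. Each such job goes to a least loaded machine of its kind. The total size of all jobs is at most $T$ times the total speed, hence at most $(0.4K+49N)T$. So a small job finishes by $(2+49N/(0.4K))T\le2.002T$.

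A schedule of makespan $T$ has no job larger than $0.4T$ on a slow machine, and at most two on any other machine. Applying this to the latest medium job of a given size shows that there are at most $2N$ medium jobs of that size. The elements of $S$ up to any $p\in S$ sum to at most $4p$. So the medium jobs have total size at most $2N\cdot4\cdot0.75T=6NT$. A medium job therefore finishes by $(T/20+0.75T)/0.4=2T$.

\medskip\noindent\emph{Large jobs.}
All earlier jobs have size at most $T$. Hence the large jobs arrive in nondecreasing order of size, except that the sizes $d_0$ and $a_7$ of one group may be mixed. When a large job of size $p$ arrives, every job of size at least $\frac56p>rT$ needs an $\mF$-machine of its own in the optimal schedule. So there are at most $n$ large jobs of each size, and at most $n$ of the sizes $d_0$ and $a_7$ together. In particular we may assume $n\ge1$. We assign the large jobs of a group as follows.
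\begin{itemize}
\item The $\nu$-th job of size $a_i$ goes to the $\nu$-th $\mF$-machine if $i\in\{1,3,4,6\}$, and to the $\nu$-th $\mM$-machine if $i\in\{2,5\}$.
\item A job of size $a_7$ goes to an $\mF$-machine that holds neither $d_0$ nor $a_7$. One exists by the count above.
\item A job of size $d_e$ goes to an $\mF$-machine that holds no job of size at least $a_{6+e}$. If there is no such machine, the job is \emph{diverted}.
\end{itemize}
No $\mF$- or $\mM$-machine gets two jobs of the same size, so earlier groups contribute less than $0.001a_1$ to its load. A large job that is not diverted finishes by $2p\le2T$. For $a_1,\dots,a_6$ this follows from $1+r+r^3<1.87$ and $(1+r^3)/r<1.991$. For $a_7$, $d_0$, and $d_1$, the old load is below $1.09\Lambda^t$, $0.46\Lambda^t$, and $1.45\Lambda^t$, respectively. The last bound holds because no machine receives both $a_6$ and $d_0$.

When a job of size $d_e$ is diverted, there are $n+1$ jobs of size at least $a_{6+e}$. In the optimal schedule two of them share a machine, or one runs at speed at most $r$. Hence $T\ge a_{6+e}/r=T_e$.

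Suppose that the group has $f$ large jobs of size $a_7$. Then it has at most $n-f$ large jobs of size $d_0$, and its first $n-f$ large jobs of size $d_1$ are not diverted. So at most $(n-f)+f=n$ jobs are diverted per group. Note also that diverted jobs arrive in nondecreasing order of their times.

\medskip\noindent\emph{Choosing the type for a diverted job.}
We run $n$ copies of the rule from Lemma~\ref{lem:split}(a). If the $\nu$-th diverted job of a group has size $d_e$, we issue the group's request to copy $\nu$ in mode $e$. Any earlier requests that this copy has not seen are issued first, in mode $0$. The copy returns a value $y\in[0,1]$. For each size we keep the sum of these values. The job gets type $\mB$ if it increases the ceiling of this sum, and type $\mA$ otherwise.

For each size, at most $\sum(1-y)$ jobs get type $\mA$, and at most $1+\sum y$ get type $\mB$. Every copy produces a feasible split. So no point lies in the intervals of more than $(k-1)n$ jobs of type $\mA$. As seen in the proof of Lemma~\ref{lem:ineq}, the left endpoint of a $\mB$-interval is covered only by requests from four frames, and hence by jobs of at most $8k$ sizes. So no point lies in the intervals of more than $3n+8k$ jobs of type $\mB$. For both types, the bound is at most the number of machines.

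\medskip\noindent\emph{Choosing the machine.}
We use the best-fit rule for coloring intervals~\cite{CL,FN}. A machine of the chosen type is \emph{eligible} if the time of its last job precedes the new interval; for an empty machine this time is $-\infty$. We take an eligible machine whose last time is largest.

Suppose that no machine is eligible. Then all last times lie in the new interval. Let $\tau$ be the smallest one, attained on machine $\mu$. On any other machine of this type, consider the first job with time at least $\tau$. Its interval contains $\tau$, since otherwise $\mu$ would have been eligible and preferred when that job arrived. So $\tau$ lies in an interval on every machine and also in the new interval, which contradicts the bound above.

By Lemma~\ref{lem:timer}(b), the diverted job finishes by $(c-\eps_0)T_e\le(c-\eps_0)T$.
\end{proof}

Theorem~\ref{thm:rote} and Lemmas~\ref{lem:program}, \ref{lem:lower}, and~\ref{lem:upper} now yield the main result. Since our base $\lambda$ is an integer, multiplying $S_0$ by a common denominator makes all sizes integral without changing any ratio.

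\begin{theorem}\label{thm:main}
There are an eventually periodic sequence of rational speeds with five distinct values and a constant $\eps_0>0$ with the following property. No algorithm, given a periodic set $S$ of integer job sizes, distinguishes the case that $\rho^*_S(m)\le2.01-\eps_0$ for all $m$ from the case that $\rho^*_S(m)\ge2.01$ for infinitely many $m$.
\end{theorem}

\begin{cor}
For these speeds and with the periodic set $S$ as input, the following holds.

\textup{(a)} Neither $\rho^*_S$ nor $\limsup_m\rho^*_S(m)$ can be computed within a factor $1+\eps_0/3$. In particular, there is no competitive-ratio approximation scheme over all numbers of machines.

\textup{(b)} No computable function $m_0$ satisfies $\max_{m\le m_0(S)}\rho^*_S(m)\ge\rho^*_S-\eps_0/2$ for all $S$.
\end{cor}
\begin{proof}
Part (a) follows from $c/(1+\eps_0/3)>c-\eps_0$. For (b), Theorem~\ref{thm:fixed} would let us compute the maximum up to an error of $\eps_0/5$. This would separate the two cases of Theorem~\ref{thm:main}.
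\end{proof}

\section{Conclusion and Further Research}\label{sec:concl}

For related machines and periodic sets of job sizes, the optimal competitive ratio can be approximated for each number of machines, but not over all numbers of machines. Megow and Wiese also ask which general properties of an online problem lead to an approximation scheme. Our example has invariance under scaling, a history that becomes negligible, and only five machine types, with speeds within a factor $2.5$ of each other. These properties together are not enough once the number of machines is unbounded.

Our reduction stores the automaton in the set of sizes, so it does not decide whether the optimal ratio for unrestricted sizes is computable. It would be interesting to move the automaton into the speeds and their multiplicities. For identical machines a new idea seems necessary: we use a threshold above $2$ so that list scheduling can absorb all small jobs, whereas the optimal ratio on identical machines is below $2$. Finally, our constant $\eps_0$ is tiny. We do not know the best accuracy that can be achieved, nor whether the result extends to randomized online algorithms.

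\end{document}
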